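# A BAHADUR–RAO THEOREM FOR U-STATISTICS AT ALMOST EVERY LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U_n$ be a U-statistic of fixed order whose kernel is measurable and has all exponential moments, and let $J$ be the rate function of its upper tail. On an open set of levels of full measure in the large deviation range, we show that $J$ is piecewise analytic and that $\mathbb P(U_n\ge t)$ has exact order $n^{\alpha}(\log n)^{\beta}e^{-nJ(t)}$, with $\alpha$ rational and $\beta$ an integer. Under a nonlattice condition the ratio converges. The minimizers of the entropy may be non-unique and degenerate. Fractional powers, logarithms and exceptional levels all occur. Analogous asymptotics hold for mean-field partition functions at every temperature. For U-processes indexed by a countable, uniformly bounded VC subgraph class, the large deviation estimate is accurate up to a polynomial factor at almost every level.

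2020 *Mathematics Subject Classification.* 60F10, 62G20, 82B20.

*Key words and phrases.* Sharp large deviations, U-statistics, U-processes, Laplace's method, resolution of singularities, VC classes.

## 1. Introduction

Consider independent random variables $X_1,X_2,\dots$ with common law $\mu$ on an arbitrary measurable space $S$, and fix $m\ge2$. A kernel is a symmetric measurable function $h:S^m\to\mathbb R$. Its U-statistic is

$$U_n=U_n(h)=\binom nm^{-1}\sum_{i_1<\dots<i_m\le n}h(X_{i_1},\dots,X_{i_m}).$$

We write $L_n$ for the empirical measure, $\nu^j$ for $\nu^{\otimes j}$, and $\nu^{m-1}h$ for the function on $S$ obtained by integrating out $m-1$ variables. Throughout we assume

$$\int e^{a|h|}\,d\mu^m<\infty\quad\text{for all }a>0.\tag{1.1}$$

Let $H(\cdot\,|\,\cdot)$ be relative entropy, $H(\nu)=H(\nu|\mu)$, and let $\mathcal M$ be the set of probability measures with $H(\nu)<\infty$. Put

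$$F(\nu)=\nu^mh,\qquad J(t)=\inf\{H(\nu):\nu\in\mathcal M,\ F(\nu)\ge t\}.\tag{1.2}$$

The large deviation range is the interval $(\theta,t^*)$, where $\theta=F(\mu)$ and $t^*=\sup_{\mathcal M}F$. The notation $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants for large $n$.

The large deviation principle (LDP) under (1.1) is due to Eichelsbacher and Schmock (2002), and Eichelsbacher (1998) obtained it for U-processes. At continuity points of $J$ it determines $\mathbb P(U_n\ge t)$ up to a factor $e^{o(n)}$. The latter paper stresses that the underlying rate function is not convex and is hard to compute, which limits the precision of the estimates. Its use of Baranyai's theorem loses only a polynomial factor, but the comparison is with a mean over disjoint blocks, whose exponent is in general a different one. This raises the question whether the factor in front of the true exponential is polynomial, and what it is.

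For a sample mean the factor has order $n^{-1/2}$ (Bahadur and Ranga Rao 1960). The extensions of Ney (1983) and of Einmahl and Kuelbs (1996) to random vectors rest on a dominating point of a convex set. For general kernels, the finer results known to us concern levels close to the mean. Borovskikh and Weber (2003) give exact asymptotics in the moderate zone. Nikitin and Ponikarov (2001) expand $J$ near $\theta$ by means of analytic implicit operators, and Nikitin (2010) treats suprema on the logarithmic scale. Minsker and Yao (2026) prove Bernstein-type bounds for U-processes, whose exponent is not the entropy rate. At a general level the problem (1.2) may have many minimizers, which may be degenerate, and usually none of them is known.

The closest earlier work concerns Laplace transforms. Kusuoka and Tamura (1984), Bolthausen (1986) and Ben Arous and Brunaud (1990) obtain exact asymptotics at non-degenerate maximizers. For smooth functionals of Banach space valued means, Bolthausen (1987) treats degenerate maxima and manifolds of maxima by a reduction to finite dimensions. Duerinckx and Jabin (2026) and Delgadino, Gvalani and Rosenzweig (2026) estimate partition functions of singular pair interactions in high-temperature or repulsive regimes.

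Assuming only (1.1), we prove that for all $t$ in an open subset of $(\theta,t^*)$ of full measure,

$$\mathbb P(U_n\ge t)\asymp n^{-1/2}\,\mathcal N_n(t)\,e^{-nJ(t)}\asymp n^{\alpha}(\log n)^{\beta}e^{-nJ(t)}.$$

Here $\mathcal N_n(t)$ is a covering number. It counts the nearly optimal measures in (1.2) that can be told apart with $n$ observations.

Section 2 contains this theorem, the piecewise analyticity of $J$, and the corresponding results for Laplace transforms. The idea is to observe finitely many cell frequencies through Gaussian noise. Given the observation, the variational problem has a unique, non-degenerate solution that depends analytically on the data. Gaussian smoothing of this kind goes back at least to Ellis and Newman (1978), and convexification by a quadratic penalty appears in Bertsekas (1979). The finite-dimensional integral that remains is evaluated by resolution of singularities, as in the learning theory of Watanabe (2009). The passage from Laplace transforms to probabilities needs local limit estimates with unbounded weights. We obtain them by writing a U-statistic as an average over half samples.

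In Section 3 we prove polynomial bounds for U-processes indexed by uniformly bounded VC classes. For empirical processes, bounds with polynomial factors were studied by Talagrand (1994). Section 4 treats simplicial depth and shows that neither the form of the factor nor the restriction on the level can be simplified away.

## 2. Exact asymptotics via convexification

Call $t$ a *regular level* if $t>\theta$, $J(t)<\infty$ and

$$\limsup_{s\uparrow t}\frac{J(t)-J(s)}{t-s}<\infty .$$

Since $J\ge0$, there is then an $L$ with $J(t)-J(s)\le L(t-s)$ for all $s\le t$. Hence

$$H(\nu)+L(t-F(\nu))_+\ge J(t),\qquad\nu\in\mathcal M.\tag{2.1}$$

Let $\mathcal M_t$ be the set of minimizers in (1.2), and put

$$\mathcal M_{t,n}=\{\nu\in\mathcal M: F(\nu)\ge t,\ H(\nu)\le J(t)+1/n\},\qquad \phi_\nu=m\,(\nu^{m-1}h-F(\nu)).$$

Let $\mathcal N_n(t)$ be the least number of balls of radius $2/\sqrt n$ needed to cover $\mathcal M_{t,n}$ in the Hellinger distance $d(\nu,\nu')=(\int(\sqrt{d\nu}-\sqrt{d\nu'})^2)^{1/2}$.

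**Theorem 2.2** (The rate function). *Assume (1.1). The regular levels form an open subset $\mathcal R$ of $(\theta,t^*)$, and $(\theta,t^*)\setminus\mathcal R$ has Lebesgue measure zero. The function $J$ is locally Lipschitz on $\mathcal R$, and it is real analytic at all but finitely many points of each compact subset of $\mathcal R$.*

**Theorem 2.3** (Exact large deviations for U-statistics). *Assume (1.1) and let $t$ be regular.*

(a) *There are a rational $\alpha\ge-1/2$ and an integer $\beta\ge0$, depending on $h,\mu,t$, such that*
$$\mathbb P(U_n\ge t)\asymp n^{-1/2}\mathcal N_n(t)\,e^{-nJ(t)}\asymp n^\alpha(\log n)^\beta e^{-nJ(t)}.$$

(b) *If $\phi_\nu(X_1)$ has a nonlattice law for every $\nu\in\mathcal M_t$, then for some $c\in(0,\infty)$*
$$\mathbb P(U_n\ge t)\sim c\,n^\alpha(\log n)^\beta e^{-nJ(t)}.$$
*In this case, for each $j$, the law of $(X_1,\dots,X_j)$ given $U_n\ge t$ converges setwise to a mixture of the measures $\nu^j$, $\nu\in\mathcal M_t$.*

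**Theorem 2.4** (Mean-field partition functions). *Assume (1.1) and put $\Lambda(\lambda)=\sup_{\mathcal M}(\lambda F-H)$. Then $\Lambda$ is real analytic at all but finitely many points of each bounded interval. For every $\lambda\in\mathbb R$ there are $c\in(0,\infty)$, a rational $\alpha\ge0$ and an integer $\beta\ge0$ with*
$$\mathbb Ee^{\lambda nU_n}\sim c\,n^\alpha(\log n)^\beta e^{n\Lambda(\lambda)}.$$

**Remark 2.5.** The condition in Theorem 2.3(b) can often be checked without knowing $\mathcal M_t$. Suppose that $S$ is a connected metric space, $\mu$ has full support, and $x\mapsto h(x,\cdot)$ is continuous into $L_2(\mu^{m-1})$. We shall see that at a regular level each $\nu\in\mathcal M_t$ has a square integrable density and a nonconstant $\phi_\nu$. Then $\phi_\nu$ is continuous, and the support of its law contains an interval.

### 2.1. Tools

For $g:S^j\to\mathbb R$ let $\|g\|_\nu=\inf\{a>0:\nu^je^{|g|/a}\le2\}$. This norm is equivalent to $\sup_{p\ge2}p^{-1}\|g\|_{L_p(\nu^j)}$. The functions with all exponential moments under $\mu^j$ form a Banach space $\mathcal E_j$ with norm $\|\cdot\|_\mu$. The norms $\|\cdot\|_p$ refer to powers of $\mu$.

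A *step kernel* is a kernel that is constant on the products of the cells of a finite measurable partition of $S$. By truncation and dominated convergence, every kernel in $\mathcal E_m$ is a norm limit of step kernels.

The entropy inequality $Pg\le H(P|Q)+\log Qe^g$ gives

$$\nu^m|g|\le(mH(\nu)+1)\|g\|_\mu,\qquad \int e^{|\nu^{m-1}g|}d\mu\le e^{(m-1)H(\nu)}\int e^{|g|}d\mu^m.\tag{2.6}$$

In particular $\phi_\nu\in\mathcal E_1$ for $\nu\in\mathcal M$. The Cauchy–Schwarz and Jensen inequalities give

$$\|g\|_\nu\le C(B,m)\|g\|_\mu\quad\text{if }\|d\nu/d\mu\|_2\le B.\tag{2.7}$$

Viewed as sets of densities, the level sets $\{H\le a\}$ are weakly compact in $L_1(\mu)$. On each of them $F$ is weakly continuous, by (2.6) and approximation by step kernels. Thus $\mathcal M_t$ is nonempty and weakly compact when $J(t)<\infty$, and $J(t)>0$ for $t>\theta$.

Let $Y_1,\dots,Y_q$, $q=\lfloor n/m\rfloor$, be the consecutive blocks of $m$ observations. Then $U_n(g)$ is the average of $q^{-1}\sum_ig(Y_i)$ over all orderings of the sample. Expectations of convex functionals of $U_n$ are therefore bounded by those of the block mean. We call this *Hoeffding's argument* (Hoeffding 1963).

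We need three further results from the literature. They are found in Eichelsbacher and Schmock (2002), in Arcones and Giné (1993, Proposition 2.3), and, up to a partition of unity, in Arnold, Gusein-Zade and Varchenko (1988, Chapter 7).

**Lemma 2.8** (Eichelsbacher, Schmock). *If $g$ is a finite vector of kernels in $\mathcal E_m$, then $U_n(g)$ satisfies the LDP with the good rate function $x\mapsto\inf\{H(\nu):\nu\in\mathcal M,\ \nu^mg=x\}$.*

**Lemma 2.9** (Arcones, Giné). *Let $g$ be a $\nu$-canonical kernel of order $j$ with $\nu^jg^2\le\sigma^2$ and $|g|\le b$. With constants depending only on $j$,*
$$\mathbb P_\nu(|U_n(g)|>\delta)\le C\exp\bigl(-cn\min\{(\delta/\sigma)^{2/j},(\delta/b)^{2/(j+1)}\}\bigr).$$

**Lemma 2.10** (Laplace integrals with analytic phase). *Let $v\ge0$ be real analytic on an open set $O\subset\mathbb R^k$ and not identically zero on any component. For $w\in C_c^\infty(O)$, the integral $\int we^{-nv}dz$ has an asymptotic expansion in the functions $n^{-\rho}(\log n)^\beta$. Here $\beta\in\{0,\dots,k-1\}$, and $\rho$ runs through finitely many arithmetic progressions of positive rationals.*

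Our first step is a multiplier rule. For a partition $A_1,\dots,A_k$ of $S$ write $\psi=(1_{A_1},\dots,1_{A_k})$.

**Lemma 2.11.** *Suppose that $\nu$ minimizes $H+L(t-F)_+$ on $\{\nu'\in\mathcal M:\nu'\psi=p\}$, and put $y=t-F(\nu)$. Then there are $\lambda\in[0,L]$ and constants $c_i\ge0$ such that $\lambda y=Ly_+$ and $d\nu/d\mu=c_ie^{\lambda\phi_\nu}$ on $A_i$.*

*Proof.* Let $\nu'$ be a competitor. Since $F((1-s)\nu+s\nu')=F(\nu)+s\nu'\phi_\nu+O(s^2)$, convexity of $H$ and of the positive part gives, as $s\downarrow0$,

$$H(\nu')+L(y-\nu'\phi_\nu)_+\ge H(\nu)+Ly_+ .$$

Let $\nu_\lambda$ be the measure with $\nu_\lambda\psi=p$ whose density is proportional to $e^{\lambda\phi_\nu}$ on each cell. Put $y_\lambda=y-\nu_\lambda\phi_\nu$. Take $\lambda=0$ if $y_0\le0$, else $\lambda=L$ if $y_L\ge0$, and else a zero of the continuous function $y_\lambda$. In each case $L(y_\lambda)_+=\lambda y_\lambda$, so

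$$H(\nu)+\lambda y=H(\nu|\nu_\lambda)+H(\nu_\lambda)+\lambda y_\lambda\ge H(\nu|\nu_\lambda)+H(\nu)+Ly_+ .$$

As $\lambda y\le Ly_+$, both assertions follow. □

For a kernel $g$ and a probability measure $\nu$, define

$$R_\nu g(x)=g(x)-\sum_{i=1}^m\nu^{m-1}g(x_i)+(m-1)\nu^mg,\qquad T_n(g)=nU_n(R_\nu g).$$

Thus $T_n(g)/n$ is the sum of the terms of order $j\ge2$ in Hoeffding's decomposition under $\nu$. In particular,

$$n(U_n-F(\nu))=S_n+T_n(h),\qquad S_n=\sum_{i\le n}\phi_\nu(X_i).$$

**Lemma 2.12.** *There are $\varepsilon,C>0$, depending only on $m$, such that $\|g\|_\nu\le\varepsilon$ implies $\mathbb E_\nu e^{|T_n(g)|}\le C$ for all $n\ge m$.*

*Proof.* It suffices to show that $\|g\|_\nu\le1$ implies $\mathbb P_\nu(|T_n(g)|>Cn\delta)\le Ce^{-cn\delta}$ for every $\delta>0$. Put $g'=g1\{|g|\le\delta^{-1/2}\}$ if $\delta\le1$, and $g'=0$ otherwise. Let $g''=g-g'$.

For $\delta\le1$ and $j\ge2$ we have $\min(\delta^{2/j},\delta^{3/(j+1)})\ge\delta$. So Lemma 2.9, applied to the canonical projections of $g'$, gives the required bound for $T_n(g')$.

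Next, $\nu^me^{|g''|/2}\le1+C\delta$. The kernel $R_\nu g''$ is a signed combination of conditional expectations of $g''$ with total weight $2m$. Hence $\nu^me^{|R_\nu g''|/(4m)}\le e^{C\delta}$. Hoeffding's argument and Markov's inequality give the bound for $T_n(g'')$. □

Given a partition and $\nu$, put $p=\nu\psi$ and $W_n=\sqrt n(L_n\psi-p)$. Let $h_0$ be a step kernel for this partition. Expanding falling factorials gives polynomials $F_0,F_1$ with $F_0(\nu\psi)=\nu^mh_0$ and $U_n(h_0)=F_0(L_n\psi)+n^{-1}F_1(L_n\psi)+O(n^{-2})$. Therefore, uniformly in $\nu$ and in the sample,

$$T_n(h_0)=n\bigl[F_0(L_n\psi)-F_0(p)-\langle\nabla F_0(p),L_n\psi-p\rangle\bigr]+F_1(L_n\psi)+O(1/n).\tag{2.13}$$

Let $\kappa_\nu(x_1,\dots,x_m)$ be the average of $\langle\psi(x_i)-p,\psi(x_j)-p\rangle$ over $i\ne j$. Then $R_\nu\kappa_\nu=\kappa_\nu$, $|\kappa_\nu|\le2$, and

$$\bigl|\,|W_n|^2-nU_n(\kappa_\nu)\bigr|\le4.\tag{2.14}$$

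**Lemma 2.15** (Convexification). *Given $B,M<\infty$, there are a finite partition and constants $K\ge1$ and $C$ with the following property. If $\|d\nu/d\mu\|_2\le B$, $|\lambda|\le M$ and $g_{\nu,\lambda}=\lambda R_\nu h-K\kappa_\nu$, then*
$$\mathbb E_\nu\exp(4nU_n(g_{\nu,\lambda}))\le C,\qquad n\ge m,\tag{2.16}$$
*and for all $\nu'\in\mathcal M$*
$$\lambda\bigl(F(\nu')-F(\nu)-\nu'\phi_\nu\bigr)-K|\nu'\psi-\nu\psi|^2\le\tfrac14H(\nu'|\nu).\tag{2.17}$$

*Proof.* By (2.7), there is a step kernel $h_0$ with $4M\|h-h_0\|_\nu\le\varepsilon$ for all such $\nu$. Use its partition. By (2.13), $|T_n(h_0)|\le C_0(1+|W_n|^2)$. With $K=MC_0+1$, (2.14) yields

$$nU_n(g_{\nu,\lambda})\le M|T_n(h-h_0)|+C.$$

Lemma 2.12 now gives (2.16). The entropy inequality then gives $4n\,(\nu')^mg_{\nu,\lambda}\le nH(\nu'|\nu)+\log C$. Dividing by $4n$ and letting $n\to\infty$ gives (2.17). □

### 2.2. Reduction to finitely many variables

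Fix a regular level $t$ and $L$ as in (2.1). Each $\nu\in\mathcal M_t$ minimizes $H+L(t-F)_+$ and differs from $\mu$. Lemma 2.11 with the trivial partition shows that

$$F(\nu)=t,\qquad\phi_\nu\ne0,\qquad d\nu/d\mu=\exp(\lambda\phi_\nu+J(t))\quad\text{with }0<\lambda\le L.$$

By (2.6), there is a $B$ with $\|d\nu/d\mu\|_2<B$ on $\mathcal M_t$. Fix $\psi$, $k$ and $K$ from Lemma 2.15 for this $B$ and $M=2(L+1)$. For $z\in\mathbb R^k$ put

$$H_z(\nu)=H(\nu)+K|\nu\psi-z|^2,\qquad V(z,s)=\inf\{H_z(\nu):F(\nu)\ge s\}.$$

Then $J(s)=\inf_zV(z,s)$. Moreover, $V(z,t)=J(t)$ exactly when $z$ lies in the compact set $Z=\{\nu\psi:\nu\in\mathcal M_t\}$.

Call $(\nu,\lambda)$ a *solution at* $(z,s)$ if $\|d\nu/d\mu\|_2<B$, $0<\lambda<L+1$, $\phi_\nu\neq0$, $F(\nu)=s$, and

$$\log\frac{d\nu}{d\mu}=\lambda\phi_\nu-2K\langle\nu\psi-z,\psi-\nu\psi\rangle+H(\nu).\tag{2.18}$$

Each $\nu\in\mathcal M_t$ gives a solution at $(\nu\psi,t)$. For any solution and any $\nu'\in\mathcal M$, (2.18) and (2.17) give

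$$\begin{aligned}H_z(\nu')-H_z(\nu)&=H(\nu'|\nu)+\lambda\nu'\phi_\nu+K|\nu'\psi-\nu\psi|^2\\&\ge\tfrac34H(\nu'|\nu)+\lambda(F(\nu')-F(\nu)).\end{aligned}\tag{2.19}$$

Hence $\nu$ is the unique minimizer for $V(z,s)$. Since $\phi_\nu\ne0$, equation (2.18) determines $\lambda$ as well.

**Lemma 2.20.** *There are a finite union of open balls $O\supset Z$ and a compact interval $I$ with $t$ in its interior, such that a solution exists at each point of a neighbourhood of $\bar O\times I$. On this neighbourhood $\lambda$, $V$, $\phi_\nu\in\mathcal E_1$ and $\log(d\nu/d\mu)\in\mathcal E_1$ are real analytic in $(z,s)$.*

*Proof.* Let $\mathcal E$ be $\mathcal E_1$ modulo constants. For $u\in\mathcal E$ let $\nu_u$ have density $e^u/\mu(e^u)$. Equation (2.18) together with $F(\nu)=s$ says that

$$\Psi(u,\lambda;z,s)=\bigl(u-\lambda m\,\nu_u^{m-1}h+2K\langle\nu_u\psi-z,\psi\rangle,\ F(\nu_u)-s\bigr)\in\mathcal E\times\mathbb R$$

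vanishes. The map $u\mapsto e^u$ is analytic from $\mathcal E_1$ to $L_2(\mu)$, because Hölder's inequality gives

$$\|e^uw_1\cdots w_j\|_2\le\|e^u\|_4\,(Cj)^j\prod_i\|w_i\|_\mu .$$

The multilinear map $(f_2,\dots,f_m)\mapsto\int h(\cdot,x_2,\dots,x_m)\prod_if_i(x_i)\,d\mu^{m-1}$ from $L_2(\mu)^{m-1}$ to $\mathcal E_1$ has norm at most $C\|h\|_\mu$. Indeed, for $p\ge2$ the $L_p$-norm of its value is at most $\|h\|_p\prod_i\|f_i\|_2$. Approximating $h$ by step kernels shows that this map is a norm limit of maps with finite-dimensional range. Thus $\Psi$ is analytic, and its derivative in $(u,\lambda)$ is the identity plus a compact operator.

We check that this derivative is injective at a solution $(\nu,\lambda)$. Let $(w,\tau)$ lie in its kernel, and choose the representative with $\nu w=0$. The second component gives $\nu(w\phi_\nu)=0$. Integrating the first component against $w\,d\nu$ then gives

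$$\nu w^2=\lambda m(m-1)\int h(x)\,w(x_1)w(x_2)\,d\nu^m-2K|\nu(w\psi)|^2 .$$

The right side is at most $\frac14\nu w^2$. For bounded centred $w$ this follows from (2.17) with $\nu'=(1+\delta w)\nu$ and $\delta\to0$. It extends to all centred $w\in L_2(\nu)$ by continuity. So $w=0$, and then $\tau=0$ because $\phi_\nu$ is not constant.

By the Fredholm alternative the derivative is invertible. The analytic implicit function theorem (Buffoni and Toland 2003, Chapter 4) gives a branch of zeros of $\Psi$ near each point of $Z\times\{t\}$. The remaining requirements on a solution are open conditions. By uniqueness the branches agree where they overlap, and compactness of $Z$ completes the proof. □

*Proof of Theorem 2.2.* Almost every $t\in(\theta,t^*)$ is regular, because $J$ is finite and monotone there.

Let $t$ be regular. Lemma 2.20 shows that $J$ is finite near $t$ and that $\limsup_{s\to t}J(s)\le J(t)$. So if $s_i\to t$ and $\nu_i\in\mathcal M_{s_i}$, then $(\nu_i)$ is relatively weakly compact, with all limit points in $\mathcal M_t$. For $s$ near $t$ we therefore have $\nu\psi\in O$ for all $\nu\in\mathcal M_s$, and

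$$J(s)=\min_{z\in\bar O}V(z,s).$$

Thus $J$ is Lipschitz near $t$, and $\mathcal R$ is open. The minimum of an analytic function over a compact semialgebraic set is a subanalytic function of the parameter. A continuous subanalytic function on a compact interval is analytic outside a finite set (Bierstone and Milman 1988). □

### 2.3. Proofs of the asymptotic formulas

*Proof of Theorem 2.3.* For $z\in\bar O$ let $(\nu_z,\lambda_z)$ be the solution at $(z,t)$, and put $v(z)=V(z,t)-J(t)$. We usually drop the index $z$. By compactness, $\lambda$ and $\sigma^2=\nu\phi_\nu^2$ are bounded away from zero, and $\nu|\phi_\nu|^3$ is bounded. All constants below are uniform in $z\in\bar O$.

We start from the identity

$$\mathbb P(U_n\ge t)=(Kn/\pi)^{k/2}\int_{\mathbb R^k}\mathbb E\bigl[1\{U_n\ge t\}e^{-Kn|L_n\psi-z|^2}\bigr]dz.$$

The part of the integral outside $O$ contributes $\mathbb P(U_n\ge t,\ L_n\psi+\zeta/\sqrt{2Kn}\notin O)$, where $\zeta$ is an independent standard normal vector. By Lemma 2.8, this decays with exponential rate at least $\inf_{z\notin O}V(z,t)$. This infimum is attained, so it exceeds $J(t)$.

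For $z\in O$, equation (2.18) gives

$$\frac{d\mu^n}{d\nu^n}\,e^{-Kn|L_n\psi-z|^2}=\exp\bigl(-nV(z,t)-\lambda S_n-K|W_n|^2\bigr).$$

Write $T_n=T_n(h)$. We obtain, for some $c>0$,

$$e^{nJ(t)}\mathbb P(U_n\ge t)=(K/\pi)^{k/2}\,n^{(k-1)/2}\int_Oa_n(z)e^{-nv(z)}dz+O(e^{-cn}),\tag{2.21}$$

where

$$a_n(z)=\sqrt n\;\mathbb E_\nu\bigl[1\{S_n+T_n\ge0\}\,e^{-\lambda S_n-K|W_n|^2}\bigr].$$

*The half-sample estimate:*

Let $n\ge2m$ and $\ell=\lceil n/2\rceil$. For every kernel $g$, every convex $\chi\ge0$ and every real $x$,

$$\sqrt n\;\mathbb E_\nu\bigl[e^{-\lambda|S_n-x|}\chi(nU_n(g))\bigr]\le C\,\mathbb E_\nu\chi(nU_\ell(g)).\tag{2.22}$$

Indeed, $U_n(g)$ is the average of the U-statistics of all subsamples of size $\ell$. By Jensen's inequality and the symmetry of $S_n$, replacing $U_n(g)$ by $U_\ell(g)$ can only increase the left side. Now condition on $X_1,\dots,X_\ell$. By the Berry–Esseen theorem, $S_n-S_\ell$ falls into any unit interval with probability at most $C/\sqrt n$. Summing over unit intervals proves (2.22).

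Since $n\le2\ell$, Lemma 2.12 and (2.7) give in particular

$$\sqrt n\;\mathbb E_\nu\bigl[e^{-\lambda|S_n-x|}T_n(g)^2\bigr]\le C\|g\|_\mu^2.\tag{2.23}$$

*The upper bound for $a_n$:*

Let $Q_n$ be the measure $\sqrt n\,e^{-\lambda|S_n|}\nu^n$. Its total mass is bounded, by (2.22). We have $a_n=\int G_n\,dQ_n$, where

$$G_n=1\{S_n+T_n\ge0\}\exp\bigl(2\lambda(-S_n)_+-K|W_n|^2\bigr)\le1+e^{2\lambda T_n-K|W_n|^2}.$$

By (2.14), the last term is at most $C\exp(nU_n(g_{\nu,2\lambda}))$. Apply (2.22) with $\chi(y)=e^{2y}$, and then (2.16) with sample size $\ell$. This gives

$$\int G_n^2\,dQ_n\le C,\tag{2.24}$$

and hence $a_n\le C$.

*The lower bound for $a_n$:*

By the Berry–Esseen theorem there is a $b$ such that, for each fixed $x$ and all large $n$, $\mathbb P_\nu(x\le S_n\le x+b)\ge2/\sqrt n$. Apply (2.23) to $h$ and to $\kappa_\nu$, and use (2.14). For $x>0$ we get

$$\mathbb P_\nu\bigl(x\le S_n\le x+b,\ \max(|T_n|,|W_n|^2)>x\bigr)\le\frac{C}{x^2\sqrt n},$$

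with $C$ independent of $x$. Fix $x$ with $x^2\ge C$. Then $a_n\ge e^{-\lambda(x+b)-Kx}$ for large $n$.

*The Laplace integral:*

The zero set of $v$ in $\bar O$ is $Z\subset O$, so $v$ does not vanish identically on any component of $O$. Also $v(z)\le C\operatorname{dist}(z,Z)^2$, so $\int_Oe^{-nv}dz\ge cn^{-k/2}$. Lemma 2.10, with $w=1$ near $Z$, gives

$$\int_Oe^{-nv}dz\sim c\,n^{-\rho}(\log n)^\beta\tag{2.25}$$

for some $c>0$ and a rational $\rho\in(0,k/2]$. Together with (2.21) and the bounds for $a_n$, this proves

$$\mathbb P(U_n\ge t)\asymp n^\alpha(\log n)^\beta e^{-nJ(t)},\qquad\alpha=(k-1)/2-\rho .$$

Let $\gamma_n$ be the probability measure on $O$ with density proportional to $e^{-nv}$. For any $w\in C_c^\infty(O)$, the expansion in Lemma 2.10 has no term of larger order than (2.25). Hence $\gamma_nw$ converges. So $\gamma_n$ converges weakly to a probability measure $\gamma$ on $Z$.

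*The covering number:*

Put $Z_n=\{z\in O:v(z)\le1/n\}$. For large $n$, compactness shows that each $\nu'\in\mathcal M_{t,n}$ has $z:=\nu'\psi\in O$. By (2.19),

$$v(z)+\tfrac34H(\nu'|\nu_z)\le1/n .$$

So $z\in Z_n$ and $d(\nu',\nu_z)^2\le H(\nu'|\nu_z)\le4/(3n)$. Conversely, if $z\in Z_n$, then $\nu_z\in\mathcal M_{t,n}$ and $K|\nu_z\psi-z|^2\le1/n$.

The maps $z\mapsto\nu_z$ and $\nu\mapsto\nu\psi$ are Lipschitz with respect to $d$. It follows that $\mathcal N_n(t)$ has the same order as the number of Euclidean balls of radius $n^{-1/2}$ needed to cover $Z_n$. Since $V(z',t)\le H_{z'}(\nu_z)$, the $n^{-1/2}$-neighbourhood of $Z_n$ lies in $\{z\in O:v\le C/n\}$ for large $n$. Therefore

$$c\,n^{k/2}\operatorname{vol}\{v\le1/n\}\le\mathcal N_n(t)\le C\,n^{k/2}\operatorname{vol}\{v\le C/n\}.$$

By (2.25) and Karamata's Tauberian theorem, both volumes have order $n^{-\rho}(\log n)^\beta$. This proves (a).

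*Proof of (b):*

Let $z_n\to z\in Z$. We claim that $a_n(z_n)$ converges to a limit $a(z)$ that depends only on $z$. The quantities $S_n,T_n,W_n,Q_n$ are now formed with $\nu_{z_n}$ and $\lambda_{z_n}$, while $\lambda$ and $\sigma$ refer to $z$.

Take a finite refinement of our partition, and let $W_n'$ be the corresponding vector of centred and scaled frequencies. Then $(S_n/\sqrt n,W_n')$ converges in law to a centred Gaussian vector $(N,N')$. We follow the Fourier proof of the local limit theorem (Breiman 1968, Chapter 10). Let $\omega(y)=\int e^{i\tau y}\hat\omega(\tau)\,d\tau$ be integrable, with $\hat\omega$ continuous and compactly supported. For fixed $\xi$,

$$\sqrt n\,\mathbb E\bigl[\omega(S_n)e^{i\langle\xi,W_n'\rangle}\bigr]=\int\hat\omega(\tau/\sqrt n)\,\mathbb Ee^{i\tau S_n/\sqrt n+i\langle\xi,W_n'\rangle}\,d\tau .$$

For $|\tau|\le\delta\sqrt n$ with $\delta$ small, the moment bounds show that the characteristic function has modulus at most $Ce^{-c\tau^2}$. On the rest of the range of integration it is exponentially small in $n$. The reason is that the characteristic function of one summand, as a function of $\tau/\sqrt n$, converges locally uniformly to that of $\phi_{\nu_z}$ under $\nu_z$. This law is nonlattice, since $\nu_z$ is equivalent to $\mu$. By dominated convergence the limit is

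$$\frac{1}{\sigma\sqrt{2\pi}}\int\omega(y)\,dy\cdot\mathbb E\bigl[e^{i\langle\xi,N'\rangle}\bigm|N=0\bigr].$$

Apply this to $\omega(y)=e^{i\tau y}\omega_0(y)$ for each real $\tau$, where

$$\omega_0(y)=\frac{\sin^2y}{y^2}+\frac{\sin^2(y+1)}{(y+1)^2}\ge\frac c{1+y^2}.$$

Use Lévy's continuity theorem, and then multiply by the uniformly convergent bounded functions $e^{-\lambda_{z_n}|y|}/\omega_0(y)$. We find that the image of $Q_n$ under $(S_n,W_n')$ converges weakly to the product of

$$(\sigma\sqrt{2\pi})^{-1}e^{-\lambda|y|}\,dy\tag{2.26}$$

and a Gaussian law.

Let $h_1$ be a step kernel for the refined partition. By (2.13), $T_n(h_1)$ equals a fixed quadratic polynomial in $W'_n$ plus $o(1)$, uniformly for bounded $W_n'$. So the image of $Q_n$ under $(S_n,T_n(h_1),W_n)$ converges to the product of (2.26) and a probability measure. By (2.23), replacing $h_1$ by $h$ changes this image by at most $C\|h-h_1\|_\mu$ in the bounded Lipschitz metric, uniformly in $n$. Letting $h_1\to h$ shows that the image under $(S_n,T_n,W_n)$ also converges to a product with first factor (2.26). This limit depends only on $z$.

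The limit does not charge the hyperplane on which the first two coordinates sum to zero. Together with the uniform integrability in (2.24), this proves the claim.

The functions $a_n$ are bounded above and away from zero. The extended continuous mapping theorem therefore gives $\int a_n\,d\gamma_n\to\int a\,d\gamma>0$. By (2.21) and (2.25), the asymptotic formula follows.

Finally let $w$ be a bounded measurable function on $S^j$. By exchangeability we may take $w$ symmetric, and then $\mathbb E[w(X_1,\dots,X_j)\,|\,U_n\ge t]=\mathbb E[U_n(w)\,|\,U_n\ge t]$. Uniformly in $z$,

$$\int(U_n(w)-\nu_z^jw)^2\,dQ_n\le\sqrt n\operatorname{Var}_{\nu_z}U_n(w)\to0 .$$

Insert the factor $U_n(w)$ in (2.21) and use (2.24). The conditional expectation converges to $\int(\nu_z^jw)\,a\,d\gamma\big/\int a\,d\gamma$. □

*Proof of Theorem 2.4.* The argument is the same, except that $\lambda$ is prescribed and no local limit theorem is needed.

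By (1.1), $|\lambda F|\le H/2+C$. So the maximizers of $\lambda F-H$ form a nonempty weakly compact set. Linearizing as in Lemma 2.11 shows that each maximizer has density proportional to $e^{\lambda\phi_\nu}$. Choose $B$ by (2.6), apply Lemma 2.15 with $M=|\lambda|+1$, and define $Z$ as the image of the maximizers under $\nu\mapsto\nu\psi$.

Now put $V(z,\lambda)=\inf(H_z-\lambda F)$. Inequality (2.19) uses neither the sign of $\lambda$ nor $\phi_\nu\neq0$. It shows that a measure satisfying (2.18), with $\|d\nu/d\mu\|_2<B$, is the unique minimizer. Repeat the proof of Lemma 2.20 with the first component of $\Psi$ alone. It shows that $V$ is analytic near $\bar O\times\{\lambda\}$. As in the proof of Theorem 2.2, $-\Lambda=\min_{z\in\bar O}V(z,\cdot)$ near $\lambda$. This gives the first assertion.

For $z\in O$, the change of measure gives

$$\mathbb Ee^{\lambda nU_n-Kn|L_n\psi-z|^2}=e^{-nV(z,\lambda)}\,\mathbb E_{\nu_z}e^{\lambda T_n-K|W_n|^2}.$$

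The last expectation is at least $e^{-K}$ by Jensen's inequality, and its integrand is bounded in $L_2$ by (2.16). Along $z_n\to z$, the pair $(T_n,W_n)$ converges in law, by the central limit theorem, (2.13) and Lemma 2.12. So the expectation converges.

The contribution of $z\notin O$ is exponentially smaller, by Lemma 2.8 and Varadhan's lemma. The moment condition in that lemma follows from Hoeffding's argument. Applying (2.25) to $v=V(\cdot,\lambda)+\Lambda(\lambda)$ gives the formula with $\alpha=k/2-\rho$. □

## 3. Polynomial bounds for VC classes of functions

We turn to U-processes. Uniformly bounded VC subgraph classes have the covering property in the following condition, which is also used in Eichelsbacher (1998, Section 3).

**Condition 3.1.** *$\mathcal H$ is a countable, uniformly bounded class of kernels. There are $A,r<\infty$ such that, for all $0<\delta<1$ and all probability measures $P$ on $S^m$, the class is covered by $(A/\delta)^r$ balls of radius $\delta$ in $L_2(P)$.*

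Put

$$J_{\mathcal H}(t)=\inf\Bigl\{H(\nu):\sup_{h\in\mathcal H}|\nu^mh-\mu^mh|\ge t\Bigr\}.$$

Call $t>0$ regular for $\mathcal H$ if $J_{\mathcal H}(t)<\infty$ and the left difference quotients of $J_{\mathcal H}$ at $t$ are bounded. By monotonicity, almost every $t>0$ with $J_{\mathcal H}(t)<\infty$ is regular.

**Theorem 3.2** (Large deviations for U-processes up to a polynomial factor). *Assume Condition 3.1 and let $t$ be regular for $\mathcal H$. There are constants $c,C>0$ such that, for large $n$,*
$$c\,n^{-1/2}e^{-nJ_{\mathcal H}(t)}\le\mathbb P\Bigl(\sup_{h\in\mathcal H}|U_n(h)-\mu^mh|\ge t\Bigr)\le n^{C}e^{-nJ_{\mathcal H}(t)}.$$

We do not determine the exact order of the factor for general classes.

*Proof.* Replace $\mathcal H$ by $\{\pm(h-\mu^mh):h\in\mathcal H\}$, which again satisfies Condition 3.1. We may then drop the centring and the absolute values. Let $b$ be a uniform bound for the class, and put $J=J_{\mathcal H}(t)$. Regularity gives an $L$ such that $H(\nu)+L(t-\nu^mh)_+\ge J$ for all $h\in\mathcal H$ and $\nu\in\mathcal M$.

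*Proof of the lower bound:*

The closure of $\mathcal H$ in $L_2(\mu^m)$ is compact. Being uniformly bounded, it is also compact in $\mathcal E_m$. By (2.6), there are $h^*$ in this closure and $\nu$ with $\nu^mh^*\ge t$ and $H(\nu)=J$. The rate function (1.2) of $h^*$ dominates $J_{\mathcal H}$ and agrees with it at $t$. So $t$ is regular for $h^*$. Since $U_n(h^*)\le\sup_{\mathcal H}U_n(h)$ almost surely, Theorem 2.3(a) applies.

*Proof of the upper bound:*

Put $a=J+L(t+b)$. The measures $\nu^m$ with $H(\nu)\le a$ are uniformly absolutely continuous with respect to $\mu^m$. By total boundedness, there is therefore one partition, into $k$ cells of positive measure, such that

$$2L\|h-h_0\|_\nu\le\varepsilon\quad\text{whenever }h\in\mathcal H,\ H(\nu)\le a.\tag{3.3}$$

Here $h_0$ is the conditional expectation of $h$ under $\mu^m$ given the product partition, and $\varepsilon$ comes from Lemma 2.12.

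Choose a $1/n$-net of $\mathcal H$ in $L_2(\mu^m)$ of polynomial size. For $h$ in the net, put

$$\mathcal G=\{|h'-h|:h'\in\mathcal H,\ \|h'-h\|_2\le1/n\},\qquad\Delta=\sup_{g\in\mathcal G}U_n(g).$$

The vector $L_n\psi$ takes at most $(n+1)^k$ values $p$. So it suffices to show, uniformly in $h$ and $p$, that the event $E=\{L_n\psi=p,\ U_n(h)+\Delta\ge t\}$ has probability at most $n^Ce^{-nJ}$.

Let $\mu_p=\sum_ip_i\mu(\cdot|A_i)$. Since $\mathbb P(L_n\psi=p)\le e^{-nH(\mu_p)}$, we may assume $H(\mu_p)\le J$. Let $\nu$ minimize $H(\nu)+L(t-\nu^mh)_+$ subject to $\nu\psi=p$. Comparison with $\mu_p$ gives $H(\nu)\le a$. Take $\lambda$ and $y$ from Lemma 2.11. The formula for the density shows that $d\nu/d\mu\le C$, with $C$ independent of $h$, $p$ and $n$.

On $E$, the density of $\mu^n$ with respect to $\nu^n$ is $e^{-nH(\nu)-\lambda S_n}$, and $S_n+T_n(h)+n\Delta\ge ny$. Moreover $|T_n(h_0)|\le C$ on $E$, by (2.13). Since $H(\nu)+\lambda y\ge J$, we obtain from (3.3), Lemma 2.12 and the Cauchy–Schwarz inequality that

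$$\mathbb P(E)\le Ce^{-nJ}\,\mathbb E_\nu e^{L|T_n(h-h_0)|+Ln\Delta}\le Ce^{-nJ}\bigl(\mathbb E_\nu e^{2Ln\Delta}\bigr)^{1/2}.$$

Let $\Xi=\sup_{g\in\mathcal G}\sum_{i\le q}g(Y_i)$. The functions in $\mathcal G$ take values in $[0,2b]$, so $\Xi/(2b)$ is self-bounding. Hence $\log\mathbb E_\nu e^{s\Xi}\le(2b)^{-1}(e^{2bs}-1)\mathbb E_\nu\Xi$ for $s>0$ (Boucheron, Lugosi and Massart 2013, Theorem 6.12). With Hoeffding's argument this gives

$$\log\mathbb E_\nu e^{2Ln\Delta}\le\log\mathbb E_\nu e^{4Lm\Xi}\le C\,\mathbb E_\nu\Xi .$$

Finally, $\nu^mg\le C/n$ for $g\in\mathcal G$. Symmetrize, and pass to a $1/n$-net of $\mathcal G$ for the empirical $L_2$-distance of the blocks. This net has polynomial size, and $\sum_ig(Y_i)^2\le2b\,\Xi$. The maximal inequality for Rademacher sums gives

$$\mathbb E_\nu\Xi\le C+C(\log n\cdot\mathbb E_\nu\Xi)^{1/2}.$$

Thus $\mathbb E_\nu\Xi\le C\log n$, which completes the proof. □

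## 4. Examples

### 4.1. Simplicial depth

Let $S=\mathbb R^d$ and $m=d+1$. Let $h_x$ be the indicator that the simplex spanned by the $m$ arguments contains $x$. Then $D_n(x)=U_n(h_x)$ estimates the simplicial depth $D(x)=\mu^mh_x$. These kernels form a VC class (Arcones and Giné 1993, Corollary 6.7). So for every $\mu$, Theorem 3.2 applies to $\sup_{x\in\mathbb Q^d}|D_n(x)-D(x)|$, and Theorem 2.3 applies to both tails of each $D_n(x)$.

The classical factor $n^{-1/2}$ already fails in this example. Let $\mu$ be standard Gaussian and $d\ge2$, and consider $\mathbb P(D_n(0)\le t)$ where $-t$ is regular for $-h_0$. Remark 2.5 applies on $\mathbb R^d\setminus\{0\}$, so Theorem 2.3(b) holds.

Every rotation invariant $\nu\ll\mu$ gives the origin depth $2^{-d}>t$ (Wendel 1962). Hence no minimizer is rotation invariant. The orbit of a minimizer under rotations is then a connected set of minimizers with positive Hellinger diameter. It follows that $\mathcal N_n\ge c\sqrt n$, so $\alpha\ge0$.

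### 4.2. Fractional powers and logarithms

Let $\mu$ be uniform on $d+2$ points. Every polynomial on the simplex of probability vectors equals $F$ for some kernel. Fix an interior point $p^*\ne\mu$. Choose affine coordinates $(x,y)\in\mathbb R^d\times\mathbb R$ centred at $p^*$ with $\partial_yH(p^*)>0$. Take either

$$G(x)=x_1^{2r}+\dots+x_d^{2r},\qquad\text{or}\qquad G(x)=x_1^6+x_1^2x_2^2+x_2^6\quad(d=2,\ r=3).$$

Let $P$ be the Taylor polynomial of $H$ at $p^*$ of degree $2r+1$. Put $F=P-G-A|p-p^*|^{2r+2}$ and $t=H(p^*)$. For large $A$,

$$G+|p-p^*|^{2r+2}\le H-F\le G+2A|p-p^*|^{2r+2}.$$

So $J(t)=t$ and $J(s)\ge s$ for all $s$. Hence $t$ is regular, and $p^*$ is the only minimizer.

Near $p^*$ the surface $\{F=t\}$ is a smooth graph over $x$. The set $\mathcal M_{t,n}$ contains the part of this graph where $G\le c/n$. It lies within $O(1/n)$ of the part where $G\le1/n$. As in Section 2.3, we get $\mathcal N_n(t)\asymp n^{d/2}\operatorname{vol}\{G\le1/n\}$. This volume has order $n^{-d/(2r)}$ in the first case and $n^{-1/2}\log n$ in the second. The two choices therefore give

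$$\mathbb P(U_n\ge t)\asymp n^{(d-1)/2-d/(2r)}e^{-nJ(t)}\qquad\text{and}\qquad\mathbb P(U_n\ge t)\asymp(\log n)\,e^{-nJ(t)}.$$

### 4.3. An exceptional level

Let $S=\{0,1\}$, and identify a probability measure with its mass $p$ at $1$. Take $\mu=1/4$ and the kernel of order three with

$$F(p)=(p-\tfrac12)^2(p-\tfrac34).$$

Then $\theta<0<t^*$ and $J(0)=H(1/2)$. If $p$ is the sample frequency,

$$U_n=F(p)-\frac{p(1-p)F''(p)}{2n}+O(n^{-2}).$$

The smallest frequency with $U_n\ge0$ is thus $\frac12-(1+o(1))/(2\sqrt n)$. Since $H'(1/2)=\log3$, the binomial estimates give

$$\log\mathbb P(U_n\ge0)=-nJ(0)+\bigl(\tfrac12\log3+o(1)\bigr)\sqrt n .$$

So the restriction to regular levels cannot be dropped from Theorems 2.3 and 3.2, even on a two-point space.
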